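# On the largest common face of the completely positive and doubly nonnegative cones

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how large a face shared by the completely positive cone and the doubly nonnegative cone of order $n$ can be. Common faces defined by a zero pattern reach only about half of the ambient dimension $\frac{n(n+1)}{2}$. We show that general common faces reach almost all of it: for large $n$, the two cones share a simplicial face of codimension at most $6n^{7/5}$, while every common face has codimension at least $\frac12 n\ln n$. The dual pair behaves differently. For $n\ge4$, the least codimension of a common face of the copositive and SPN cones is exactly $n-4$.

## 1 Introduction

Many hard quadratic and combinatorial problems are linear problems over the completely positive cone $\mathcal{CP}^n$ or the copositive cone $\mathcal{COP}^n$ [4]. For computation, these cones are usually replaced by the doubly nonnegative cone $\mathcal{DNN}^n$ and the SPN cone $\mathcal{SPN}^n$. The replacement changes the cone when $n\ge5$, but nothing is lost within a face that the two cones share.

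This paper studies the largest dimension $d_{\rm CP}(n)$ of a common face of $\mathcal{CP}^n$ and $\mathcal{DNN}^n$, and its counterpart $d_{\rm COP}(n)$ for $\mathcal{SPN}^n$ and $\mathcal{COP}^n$. The question is suggested by the work of Nishijima [11], who computed the length of the longest chain of faces and the distance to polyhedrality for all cones sandwiched between either pair. The latter computation rests on a three-dimensional common face, which every intermediate cone must inherit. We ask how large such an inherited face can be.

The classical common faces come from zero patterns. Kogan and Berman [8] proved that all doubly nonnegative matrices with a given graph are completely positive if and only if the graph has no odd cycle of length five or more. For large $n$, the largest resulting face comes from a complete bipartite graph and has dimension $\lfloor n^2/4\rfloor+n$. Common faces of small dimension that involve linear equations appear in the work of Anstreicher and Burer [1]. Much larger polyhedral faces of $\mathcal{CP}^n$ underlie the lower bounds on the cp-rank due to Bomze, Schachinger, and Ullrich [3] and Lavi [10], but those arguments do not produce faces of $\mathcal{DNN}^n$. We know of no earlier common face of dimension above $n^2/4+O(n)$.

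Write $T_n=\frac{n(n+1)}2$. Our main result (Corollary 3.8) is that, for all sufficiently large $n$,
$$
T_n-6n^{7/5}\ \le\ d_{\rm CP}(n)\ \le\ T_n-\tfrac12 n\ln n .
$$
Thus $d_{\rm CP}(n)$ is asymptotic to $n^2/2$, twice what zero patterns give. Its codimension is nevertheless superlinear, whereas the faces in [10] have codimension $2n$ or $2n+1$. We do not determine the exact order of the codimension. On the dual side we obtain the exact value $d_{\rm COP}(n)=T_n-n+4$ for $n\ge4$ (Proposition 4.2).

The faces that we construct are simplicial. Hence every closed convex cone between $\mathcal{CP}^n$ and $\mathcal{DNN}^n$ has Carathéodory number $(1-o(1))T_n$ (Corollary 3.9). This applies, for instance, to the closure of the completely positive semidefinite cone [9] and to the duals of Parrilo's cones [12]. The chain bound of Ito and Lourenço [7], which by [11] equals the trivial bound $T_n$ on this class, is therefore asymptotically sharp throughout the class.

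Our constructions start from one rank-one matrix for each edge of a graph, as in the bipartite examples of Drew, Johnson, and Loewy [5]. We add slack coordinates and complementarity conditions, devices familiar from [4], so that the edge entries determine the whole matrix. Used directly, this gives codimension $O(n^{3/2})$. A low-rank matrix on a triangular grid lowers the exponent to $7/5$. The bound in the other direction combines a perturbation argument with the set-pair counting of Bollobás [2], in the weighted form due to Tuza [14].

Section 2 fixes notation and describes the faces of $\mathcal{DNN}^n$. Sections 3 and 4 treat the two pairs of cones, and Section 5 states what remains open.

## 2 Preliminaries

Let $\mathcal S^n$ be the space of real symmetric $n\times n$ matrices, so that $\dim\mathcal S^n=T_n$. Let $\mathcal S^n_+$ and $\mathcal N^n$ be its cones of positive semidefinite and of entrywise nonnegative matrices. We put
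$$
\mathcal{CP}^n=\operatorname{cone}\{xx^\top\mid x\in\mathbb R^n_+\},\qquad \mathcal{DNN}^n=\mathcal S_+^n\cap\mathcal N^n,
$$
$$
\mathcal{COP}^n=\{A\in\mathcal S^n\mid x^\top Ax\ge0\text{ for all }x\in\mathbb R^n_+\},\qquad \mathcal{SPN}^n=\mathcal S_+^n+\mathcal N^n .
$$
The $i$th unit vector is $e_i$, the support of $x$ is $\operatorname{supp}x$, and $\operatorname{ri}$ denotes relative interior.

All four cones are closed. Membership in them is preserved by positive diagonal scaling and by passing to principal submatrices. By Carathéodory's theorem, each element of $\mathcal{CP}^n$ is a sum of at most $T_n$ matrices $xx^\top$ with $x\ge0$. These facts and the next lemma can be found in [13].

**Lemma 2.1.** *Each of the equalities $\mathcal{CP}^n=\mathcal{DNN}^n$ and $\mathcal{SPN}^n=\mathcal{COP}^n$ is true for $n\le4$ and false for $n\ge5$.*

A *face* of a closed convex cone $\mathcal K$ is a nonempty convex subcone $\mathcal F$ such that $A,B\in\mathcal K$ and $A+B\in\mathcal F$ imply $A,B\in\mathcal F$. It is *simplicial* if it is generated by linearly independent matrices. Its *codimension* is $T_n-\dim\mathcal F$. If $\mathcal K_1\subseteq\mathcal K_2$, then the common faces of $\mathcal K_1$ and $\mathcal K_2$ are exactly the faces of $\mathcal K_2$ contained in $\mathcal K_1$. They are faces of every closed convex cone in between.

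For $G\in\mathcal{DNN}^n$, define
$$
\mathcal L(G)=\{X\in\mathcal S^n\mid \operatorname{range}X\subseteq\operatorname{range}G,\ \ X_{ij}=0\text{ whenever }G_{ij}=0\}
$$
and $\mathcal F(G)=\mathcal{DNN}^n\cap\mathcal L(G)$.

**Lemma 2.2.** *The smallest face of $\mathcal{DNN}^n$ containing $G$ is $\mathcal F(G)$. In particular, each face equals $\mathcal F(G)$ for any $G$ in its relative interior.*

*Proof.* A matrix $X\in\mathcal{DNN}^n$ lies in the smallest face containing $G$ if and only if $G-\varepsilon X\in\mathcal{DNN}^n$ for small $\varepsilon>0$. Positive semidefiniteness of $G-\varepsilon X$ for small $\varepsilon$ is equivalent to the range condition. Nonnegativity is equivalent to the condition on zeros. ∎

## 3 The completely positive side

In this section, a *common face* is a common face of $\mathcal{CP}^n$ and $\mathcal{DNN}^n$. Both of our constructions use the following criterion.

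**Lemma 3.1.** *Let $N\le n$, and let $E$ be a set of pairs $(i,j)$ with $1\le i<j\le N$. For each $(i,j)\in E$, let $x^{ij}\in\mathbb R^n_+$ satisfy*
$$
\operatorname{supp}x^{ij}\cap\{1,\dots,N\}=\{i,j\}.
$$
*Put $G=\sum_{(i,j)\in E}x^{ij}(x^{ij})^\top$. Suppose that the only $D\in\mathcal L(G)$ whose leading $N\times N$ block is diagonal is the zero matrix. Then $\mathcal F(G)$ is a simplicial common face of dimension $|E|$.*

*Proof.* The matrices $x^{ij}(x^{ij})^\top$ lie in $\mathcal F(G)$. They are linearly independent, since each is the only one with a nonzero entry at its position $(i,j)$. Given $X\in\mathcal F(G)$, set $c_{ij}=X_{ij}/(x^{ij}_ix^{ij}_j)\ge0$ and
$$
D=X-\sum_{(i,j)\in E}c_{ij}\,x^{ij}(x^{ij})^\top\in\mathcal L(G).
$$
Let $i<j\le N$. If $(i,j)\in E$, then $D_{ij}=0$ by the choice of $c_{ij}$. Otherwise $D_{ij}=0$ because $G_{ij}=0$. Hence $D=0$, and the matrices $x^{ij}(x^{ij})^\top$ generate $\mathcal F(G)$. ∎

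Two observations help to check the hypothesis. Let $D\in\mathcal L(G)$.

- Every row of $D$ satisfies each homogeneous linear equation satisfied by all the vectors $x^{ij}$.
- The $l$th row of $D$ vanishes in each coordinate that vanishes on all the $x^{ij}$ with $x^{ij}_l>0$.

We begin with the simpler construction.

**Proposition 3.2.** *Let $n=N+t$, and give each $i\in\{1,\dots,N\}$ a label $p(i)\in\{1,\dots,t\}$. There is a simplicial common face whose dimension is the number of pairs $i<j$ with $p(i)\ne p(j)$.*

*Proof.* Write vectors of $\mathbb R^n$ as $(y,s)\in\mathbb R^N\times\mathbb R^t$. For $i<j$ with $p(i)\neq p(j)$, let $x^{ij}$ have $y=e_i+e_j$, with $s_p=0$ for $p\in\{p(i),p(j)\}$ and $s_p=1$ otherwise. All these vectors satisfy
$$
2s_p=\sum_{l:\,p(l)\ne p}y_l-\sum_{l:\,p(l)=p}y_l\qquad(p=1,\dots,t). \tag{3.1}
$$
Let $D\in\mathcal L(G)$ have a diagonal leading block. For $i\le N$, its $i$th row has $y=D_{ii}e_i$ and $s_{p(i)}=0$. Equation (3.1) gives $D_{ii}=0$, and then $s=0$. By symmetry the remaining rows have $y=0$, so they also vanish by (3.1). Lemma 3.1 applies. ∎

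For $n=32$, four classes of size seven give dimension $294$, which exceeds $\lfloor n^2/4\rfloor+n=288$. In general, about $\sqrt{n/2}$ classes of nearly equal size give codimension $(\sqrt2+o(1))n^{3/2}$.

This construction spends one extra coordinate per label. To handle more labels with the same number of coordinates, we use the triangular grid
$$
Q_m=\{q\in\mathbb Z^3\mid q\ge0,\ q_1+q_2+q_3=m-1\},\qquad |Q_m|=T_m .
$$
Define $g(0)=-\frac13$, and $g(a)=\frac23+\sqrt3\,\operatorname{sgn}a$ for $a\ne0$. For $q,q'\in Q_m$, let
$$
M(q,q')=\sum_{r=1}^3g(q'_r-q_r). \tag{3.2}
$$

**Lemma 3.3.** *We have $M(q,q)=-1$. If $q\ne q'$, then $M(q,q')>0$ and $M(q,q')M(q',q)=1$.*

*Proof.* The first claim is immediate. Let $q\ne q'$. The three differences $q'_r-q_r$ sum to zero, so at least one is positive and at least one is negative. If the remaining one is zero, then $M(q,q')=M(q',q)=1$. Otherwise their signs sum to $\pm1$, and $M(q,q')$ and $M(q',q)$ are $2+\sqrt3$ and $2-\sqrt3$ in some order. ∎

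**Proposition 3.4.** *Let $m,t\ge1$, put $\nu=6mt+t+T_m$, and let $n\ge\nu+2$. There is a simplicial common face of codimension at most*
$$
(\nu+1)n+\frac{n^2}{tm^2}.
$$

*Proof.* Let $N=n-\nu$. Give each $i\in\{1,\dots,N\}$ a label $(p(i),q(i))\in\{1,\dots,t\}\times Q_m$, and let $E$ be the set of pairs $i<j$ with different labels. By averaging over all labelings, we may assume that at most $\binom N2/(tT_m)$ pairs are missing from $E$. Then
$$
T_n-|E|\le T_n-\binom N2+\frac{n^2}{2tT_m}\le(\nu+1)n+\frac{n^2}{tm^2}.
$$
It remains to construct vectors $x^{ij}$ to which Lemma 3.1 applies.

Write vectors of $\mathbb R^n$ as $(y,u,s,v,w)$, where $y\in\mathbb R^N$. The other $\nu$ coordinates are $u_{pra}$, $s_p$, $v_{pra}$, and $w_q$, with
$$
1\le p\le t,\qquad 1\le r\le3,\qquad 0\le a\le m-1,\qquad q\in Q_m .
$$
Let $\sigma_{pra}(y)$ be the sum of the $y_l$ over all $l$ with $p(l)=p$ and $q_r(l)=a$. For $(i,j)\in E$, define $x^{ij}$ as follows.

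(a) If $p(i)\ne p(j)$, take $y=e_i+e_j$, $u=\sigma(y)$, $v=0$, and $w=0$. Take $s_p=0$ for $p\in\{p(i),p(j)\}$ and $s_p=1$ otherwise.

(b) If $p(i)=p(j)$, so that $q(i)\neq q(j)$, take $y=M(q(i),q(j))\,e_i+e_j$, $u=0$, $s=0$, $v=\sigma(y)$, and
$$
w_q=M(q,q(i))\,y_i+M(q,q(j))\,y_j .
$$

In case (b), Lemma 3.3 shows that $y_i>0$, that $w_{q(i)}=w_{q(j)}=0$, and that all other $w_q$ are positive. Thus every $x^{ij}$ is nonnegative and has the required support.

In both cases the following linear equations hold, where $U_p$ abbreviates $\sum_a u_{p1a}$:
$$
u_{pra}+v_{pra}=\sigma_{pra}(y), \tag{3.3}
$$
$$
\sum_a u_{pra}=U_p\qquad(r=1,2,3), \tag{3.4}
$$
$$
2s_p=\sum_{p'\ne p}U_{p'}-U_p, \tag{3.5}
$$
$$
w_q=\sum_{p,r,a}g(a-q_r)\,v_{pra}. \tag{3.6}
$$
The first three follow directly from the definitions, and (3.6) follows from (3.2).

Let $D\in\mathcal L(G)$ have a diagonal leading block. Fix $i\le N$ with label $(p,q)$, and let $(y,u,s,v,w)$ be the $i$th row of $D$. Then $y=D_{ii}e_i$. Every vector in (a) or (b) with a positive $i$th coordinate satisfies
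$$
v_{p'ra}=0\ \ (p'\ne p),\qquad u_{pra}=0\ \ (a\ne q_r),\qquad s_p=0,\qquad w_q=0, \tag{3.7}
$$
so the row satisfies (3.7) too.

For $p'\ne p$ we have $\sigma_{p'ra}(y)=0$, so (3.3) and (3.7) give $u_{p'ra}=0$. Then (3.5) and $s_p=0$ give $U_p=0$. By (3.7), each sum in (3.4) has at most one nonzero term, and therefore $u=0$. Hence $v=\sigma(y)$, and (3.6) yields
$$
0=w_q=M(q,q)D_{ii}=-D_{ii}.
$$
Thus $y$, $u$, and $v$ vanish, and so do $s$ and $w$ by (3.5) and (3.6). The first $N$ rows of $D$ are therefore zero.

By symmetry, each remaining row has $y=0$, and hence $u=-v$ by (3.3). No vector $x^{ij}$ is nonzero in both the $(u,s)$ part and the $(v,w)$ part. So a row indexed by a coordinate of $(u,s)$ has $v=0$, and a row indexed by a coordinate of $(v,w)$ has $u=0$. In either case $u=v=0$, and the row vanishes by (3.5) and (3.6). Thus $D=0$. ∎

The saving comes from (3.2): the matrix $M$ has order $T_m$ but rank at most $3m$. Each class $p$ therefore needs only $O(m)$ coordinates of its own, while the $T_m$ coordinates $w_q$ serve all classes at once.

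We now turn to the opposite bound. Let $\mathcal F=\mathcal F(G)$ be any common face, polyhedral or not. Put $V=\operatorname{range}G$ and $k=n-\dim V$. Call a nonzero $x\in\mathbb R^n_+$ a *generator* if $xx^\top\in\mathcal F$. Equivalently, $x\in V$ and $G_{ij}>0$ for all $i,j\in\operatorname{supp}x$. Since $\mathcal F$ is a face of $\mathcal{CP}^n$, each of its elements is a sum of at most $T_n$ outer products of generators.

**Lemma 3.5.** *Every generator has at most $k+4$ nonzero coordinates.*

*Proof.* Suppose that a generator has support $S$ with $|S|\ge k+5$. The pointed polyhedral cone
$$
P=\{y\in V\mid y\ge0,\ \operatorname{supp}y\subseteq S\}
$$
contains a vector that is positive on $S$, so $\dim P\ge|S|-k\ge5$. Choose a chain of five nonzero faces of $P$, and take $y^1,\dots,y^5$ in their relative interiors, in increasing order. The supports of these vectors increase strictly.

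With $y^0=0$, pick $i_a\in\operatorname{supp}y^a\setminus\operatorname{supp}y^{a-1}$, and scale so that $y^a_{i_a}=1$. Let $Y$ have columns $y^1,\dots,y^5$. Its rows $i_1,\dots,i_5$ form an upper triangular matrix $R$ with unit diagonal. For $\Delta=\operatorname{diag}(1,\tau,\dots,\tau^4)$, the matrix $R_\tau=\Delta^{-1}R\Delta$ tends to the identity as $\tau\downarrow0$.

Let $W\in\mathcal{DNN}^5$. Then $Y\Delta W\Delta Y^\top$ belongs to $\mathcal F(G)$, so it is completely positive. Taking the principal submatrix on $i_1,\dots,i_5$ and scaling gives $R_\tau WR_\tau^\top\in\mathcal{CP}^5$. In the limit, $W\in\mathcal{CP}^5$. Since $W$ was arbitrary, this contradicts Lemma 2.1. ∎

**Lemma 3.6.** *Let $x$ be a generator whose support $S$ is maximal under inclusion among supports of generators. Then the set*
$$
C(S)=\{l\mid G_{il}>0\text{ for all }i\in S\}
$$
*has at most $(k+4)^3$ elements.*

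*Proof.* Write $V=\{y\mid\sum_jy_jb_j=0\}$ with $b_1,\dots,b_n\in\mathbb R^k$. Choose $B\subseteq C(S)$ with $|B|\le k$ such that $\{b_j\mid j\in B\}$ has the same span as $\{b_j\mid j\in C(S)\}$.

For each $(i,j)\in S\times B$ we have $G_{ij}>0$, so we can choose a generator that is positive at both $i$ and $j$. Let $Y\in\mathcal F$ be the sum of the outer products of the chosen generators. Let $S'$ be the union of $S$ and their supports. Then $B\subseteq S'$, and Lemma 3.5 gives
$$
|S'|\le(k+4)+k(k+4)^2\le(k+4)^3 .
$$
We show that $C(S)\subseteq S'$.

Suppose that $l\in C(S)\setminus S'$. By the choice of $B$, there is $z\in V$ with $z_l=1$ and $\operatorname{supp}z\subseteq B\cup\{l\}$. The matrix $xz^\top+zx^\top$ lies in $\mathcal L(G)$. Its negative entries lie in $(S\times B)\cup(B\times S)$, where $Y$ is positive. Hence there is $c>0$ with
$$
xz^\top+zx^\top+cY\in\mathcal N^n,\qquad cG-zz^\top\in\mathcal S^n_+ .
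$$
For $\varepsilon>0$, let
$$
\begin{aligned}
X_\varepsilon&=xx^\top+\varepsilon(xz^\top+zx^\top+cY)+c\varepsilon^2G\\
&=(x+\varepsilon z)(x+\varepsilon z)^\top+c\varepsilon Y+\varepsilon^2(cG-zz^\top).
\end{aligned}
$$
The first expression shows that $X_\varepsilon\in\mathcal N^n\cap\mathcal L(G)$, and the second that $X_\varepsilon\in\mathcal S^n_+$. So $X_\varepsilon\in\mathcal F$.

Fix $i\in S$. Since $l\notin S'$,
$$
(X_\varepsilon)_{ll}=c\varepsilon^2G_{ll},\qquad (X_\varepsilon)_{il}\ge\varepsilon x_i .
$$
Decompose $X_\varepsilon$ into at most $T_n$ outer products of generators. One of these generators, say $y^\varepsilon$, satisfies $y^\varepsilon_iy^\varepsilon_l\ge\varepsilon x_i/T_n$. Because $0<y^\varepsilon_l\le\varepsilon\sqrt{cG_{ll}}$, the coordinate $y_i^\varepsilon$ is bounded away from zero.

The vectors $y^\varepsilon$ stay bounded as $\varepsilon\downarrow0$, so they have a nonzero limit point $\bar y\ge0$. It satisfies $xx^\top-\bar y\bar y^\top\in\mathcal S_+^n$, and is thus a positive multiple of $x$. Consequently, some $y^\varepsilon$ is positive on $S\cup\{l\}$. This contradicts the maximality of $S$. ∎

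**Proposition 3.7.** *For all sufficiently large $n$, every common face has codimension at least $\frac12n\ln n$.*

*Proof.* Keep the notation above. Write the codimension of $\mathcal F$ as $\delta n$, and suppose that $\delta<\frac12\ln n$.

Since $\dim\mathcal F\le T_{n-k}$, we have $\delta n\ge kn-\binom k2\ge kn/2$. This gives first $k<\ln n$ and then, for large $n$, $k\le\delta+1$.

Let $Z_i=\{j\mid G_{ij}=0\}$. At most $\delta n$ entries on or above the diagonal of $G$ vanish, so $\sum_i|Z_i|\le2\delta n$. The set $I=\{i\mid G_{ii}>0\}$ has at least $n-k$ elements. For large $n$, the average of $|Z_i|$ over $I$ is therefore at most $2\delta+1$.

For each $i\in I$, choose a maximal generator support $S_i$ containing $i$. Then $S_i\cap Z_i=\emptyset$. Form a random set $\Omega\subseteq\{1,\dots,n\}$ by including each index independently with probability $1/3$. Let $\mathcal E_i$ be the event that $S_i\subseteq\Omega$ and $Z_i\cap\Omega=\emptyset$.

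If $\mathcal E_i$ and $\mathcal E_l$ both occur, then $S_i\cap Z_l=\emptyset$, which means that $l\in C(S_i)$. By Lemma 3.6, at most $(k+4)^3$ of the events occur simultaneously. Taking expectations, and using Lemma 3.5 and Jensen's inequality, we obtain
$$
(k+4)^3\ \ge\ \sum_{i\in I}3^{-|S_i|}\left(\tfrac23\right)^{|Z_i|}\ \ge\ (n-k)\,3^{-(\delta+5)}\left(\tfrac23\right)^{2\delta+1}.
$$
Hence $n=O\big((\ln n)^3(27/4)^{\delta}\big)$, with an absolute implied constant. But $(27/4)^\delta<n^{0.96}$, which is a contradiction for large $n$. ∎

**Corollary 3.8.** *For all sufficiently large $n$,*
$$
T_n-6n^{7/5}\le d_{\rm CP}(n)\le T_n-\tfrac12n\ln n ,
$$
*and the lower bound is witnessed by a simplicial face.*

*Proof.* The upper bound is Proposition 3.7. For the lower bound, apply Proposition 3.4 with $t=\lceil n^{1/5}/4\rceil$ and $m=6t$. Then $\nu=54t^2+4t$, and the codimension is at most
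$$
(54t^2+4t+1)n+\frac{n^2}{36t^3}=\left(\frac{27}8+\frac{16}9+o(1)\right)n^{7/5}.
$$
This is less than $6n^{7/5}$ for large $n$. ∎

The *Carathéodory number* $\kappa(\mathcal K)$ of a pointed closed convex cone is the least number of elements of extreme rays that suffices to write every element of $\mathcal K$ as a sum. If $\ell_{\mathcal K}$ is the length of the longest chain of faces, then $\kappa(\mathcal K)\le\ell_{\mathcal K}-1$ [7, Theorem 4]. For the cones in the next corollary, $\ell_{\mathcal K}-1=T_n$ [11].

**Corollary 3.9.** *For all sufficiently large $n$, every closed convex cone $\mathcal K$ with $\mathcal{CP}^n\subseteq\mathcal K\subseteq\mathcal{DNN}^n$ has a simplicial face of codimension at most $6n^{7/5}$, and*
$$
T_n-6n^{7/5}\le\kappa(\mathcal K)\le T_n .
$$

*Proof.* The simplicial face of Corollary 3.8 is a face of $\mathcal K$. Any decomposition of a point in its relative interior into elements of extreme rays of $\mathcal K$ stays within that face, and must use all of its extreme rays. ∎

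Since $\mathcal{CP}^n$ has polyhedral faces of linear codimension [10], one might expect the same of every intermediate cone, with faces depending on the cone. This is false.

**Proposition 3.10.** *There is a closed convex cone $\mathcal K$ with $\mathcal{CP}^n\subseteq\mathcal K\subseteq\mathcal{DNN}^n$ in which every polyhedral face of dimension at least three is a common face. For large $n$, all polyhedral faces of this cone have codimension at least $\frac12n\ln n$.*

*Proof.* For $X\in\mathcal{DNN}^n$, put
$$
\rho(X)=\min\{\operatorname{tr}Y\mid Y\in\mathcal{DNN}^n,\ X-Y\in\mathcal{CP}^n\},\qquad h(X)=\rho(X)+\|X\|_F-\operatorname{tr}X .
$$
The function $\rho$ is sublinear. Every feasible $Y$ has trace at most $\operatorname{tr}X$, so by compactness the minimum is attained and $\rho$ is lower semicontinuous. Thus $\mathcal K=\{X\in\mathcal{DNN}^n\mid h(X)\le0\}$ is a closed convex cone. It contains $\mathcal{CP}^n$, on which $\rho=0$ and $\|X\|_F\le\operatorname{tr}X$.

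Let $\mathcal G$ be a face of $\mathcal K$ with $\dim\mathcal G\ge2$, and let $\mathcal F$ be the smallest face of $\mathcal{DNN}^n$ containing it. We claim that $\dim\mathcal G=\dim\mathcal F$. A point $X\in\operatorname{ri}\mathcal G$ lies in $\operatorname{ri}\mathcal F$ and is a sum of two linearly independent elements of $\mathcal G$. The strict triangle inequality gives $h(X)<0$. The convex function $h|_{\mathcal F}$ is continuous on $\operatorname{ri}\mathcal F$, so $\mathcal K$ contains a ball around $X$ in the span of $\mathcal F$. The face $\mathcal G$ contains this ball, which proves the claim.

Now let $\mathcal G$ be polyhedral with $\dim\mathcal G\ge3$. If $\mathcal G\ne\mathcal F$, then $\operatorname{ri}\mathcal F$ meets the relative boundary of $\mathcal G$, and hence the relative interior of a facet $\mathcal G'$. The claim applied to $\mathcal G'$ gives $\dim\mathcal G'=\dim\mathcal F$, which is impossible. So $\mathcal G=\mathcal F$.

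Finally, let $X$ span an extreme ray of $\mathcal F$, and thus of $\mathcal{DNN}^n$. If $X\notin\mathcal{CP}^n$, then $Y=X$ is the only feasible point in the definition of $\rho(X)$. This gives $h(X)=\|X\|_F>0$, contrary to $X\in\mathcal K$. Therefore $\mathcal F\subseteq\mathcal{CP}^n$. The last assertion follows from Proposition 3.7. ∎

## 4 The copositive side

A *zero* of $A\in\mathcal{COP}^n$ is a nonzero $x\in\mathbb R^n_+$ with $x^\top Ax=0$. We use two known facts about zeros.

**Lemma 4.1** ([6, Lemmas 2.4 and 4.3]). *Let $A\in\mathcal{COP}^n$.*

*(i) If $x$ is a zero of $A$ and $x_i>0$, then $(Ax)_i=0$.*

*(ii) If $w\in\mathbb R^n$ is orthogonal to every zero of $A$, then $A-\varepsilon ww^\top\in\mathcal{COP}^n$ for some $\varepsilon>0$.*

**Proposition 4.2.** *For every $n\ge4$, we have $d_{\rm COP}(n)=T_n-n+4$.*

*Proof.* The set
$$
\mathcal F_0=\{A\in\mathcal{COP}^n\mid A_{ii}=0\text{ for }i=1,\dots,n-4\}
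$$
is a face of $\mathcal{COP}^n$. It contains all nonnegative matrices with these diagonal zeros, so its dimension is $T_n-n+4$. For $A\in\mathcal F_0$, copositivity forces the first $n-4$ rows to be nonnegative. The trailing $4\times4$ block lies in $\mathcal{SPN}^4$ by Lemma 2.1. Hence $\mathcal F_0\subseteq\mathcal{SPN}^n$.

Conversely, let $\mathcal F$ be a face of $\mathcal{COP}^n$ contained in $\mathcal{SPN}^n$, and take $A\in\operatorname{ri}\mathcal F$. Let $J$ be the union of the supports of the zeros of $A$. For each $i\in J$, choose a zero $x^i$ with $x^i_i>0$. It is a zero of every $B\in\mathcal F$, so $(Bx^i)_i=0$ by Lemma 4.1(i). These $|J|$ equations in $B$ are linearly independent, since only the $i$th involves $B_{ii}$. Thus $\dim\mathcal F\le T_n-|J|$.

Suppose that five indices lie outside $J$. By Lemma 4.1(ii), $e_ie_i^\top\in\mathcal F$ for each of them. Let $P\in\mathcal F$ be the sum of these five matrices. Place an element of $\mathcal{COP}^5\setminus\mathcal{SPN}^5$ on the five indices and extend it by zeros to a matrix $H\in\mathcal{COP}^n\setminus\mathcal{SPN}^n$. For large $c$, the matrix $cP-H$ is positive semidefinite. The decomposition $cP=H+(cP-H)$ then forces $H\in\mathcal F$, a contradiction. Therefore $|J|\ge n-4$. ∎

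**Remark 4.3.** On this side, a zero pattern already gives a largest common face. By Corollary 3.8 and the theorem of Kogan and Berman, zero patterns on the completely positive side fall short by a factor tending to two.

## 5 Conclusion

Both $\mathcal{CP}^n$ and $\mathcal{COP}^n$ agree with their standard approximations on faces of dimension $(1-o(1))T_n$, and every intermediate cone inherits these faces. The two sides differ in the second-order term. The least codimension is exactly $n-4$ on the copositive side. On the completely positive side it lies between $\frac12n\ln n$ and $6n^{7/5}$ for large $n$.

The exact order of $T_n-d_{\rm CP}(n)$ remains open, and we do not know whether it is $n^{1+o(1)}$. Proposition 3.4 points to a related question in linear algebra. What is the least rank of an $N\times N$ matrix with diagonal entries $-1$ whose off-diagonal entries are positive and satisfy $M_{ij}M_{ji}=1$? Lemma 3.3 shows that rank $O(\sqrt N)$ is possible.
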